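# The Benefit of Collaboration with Different Action Sets: The Regret Region of Principal-Agent Bandit Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ agents face a linear bandit with the same actions, pooling their data divides each agent's worst-case regret by $\sqrt M$. When their action sets differ, it has not been known who gains, by how much, or at whose expense.

We answer this for sets of at most $K$ arms drawn from arbitrary agent-specific distributions. An explicit experimental-design condition describes all achievable vectors of per-agent worst-case regret, up to polylogarithmic factors and an additive burn-in. A phased protocol attains any such vector with logarithmically many communication events. Even for $M=1$, the result determines the minimax regret of a linear contextual bandit for each context distribution, where general complexity measures leave a gap polynomial in the dimension. The lower bound combines a fixed-point choice of prior with a Gaussian form of the Schramm–Steif revealment theorem. Finally, under two nondegeneracy conditions, the whole region can be enforced on strategic agents in $\varepsilon$-Nash equilibrium.

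## 1. Introduction

Agents who learn a common reward model can divide the work of exploration. In a $d$-dimensional linear bandit, $M$ agents playing for $T$ rounds can keep their total regret to $\tilde O(d\sqrt{MT})$ (Wang et al., 2020). Anonymous (2024) studied this problem for agents who may free-ride. They obtain regret $\tilde O(d\sqrt{T/M})$ for each agent and propose penalties to enforce their protocol. Their argument needs every agent to have the same action set. They observe that otherwise it is unclear whether collaboration helps at all, and they leave open both this question and its interplay with incentives.

Different action sets are common: hospitals see different patients, and platforms carry different catalogues. One agent's data then helps another only if she plays the relevant arms, and those arms may be costly for her. A bound on total regret says nothing about this trade-off. The object that does is the *regret region*, the set of vectors $(R_1,\dots,R_M)$ that one algorithm can guarantee to all agents at once.

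> **Research Question.** *Given the agents' action sets, what is the regret region, and how much of it survives strategic behavior?*

### 1.1. Our contributions

**Characterization.** Imagine a planner who knows the parameter and fixes a randomized rule for each agent to follow for $t$ rounds. Charge each agent her regret under this rule. Also charge her, in each round, the *doubt* that the pooled data would leave about her best arm. Call $R$ *feasible* if, for every parameter and every $t\le T$, the planner can keep each agent's charge within $R_a$ (Definition 1).

**Theorem 1 (Informal, see Thms. 3–5).** *For any distributions of action sets, a regret vector is achievable if and only if it is feasible, up to polylogarithmic factors and a burn-in. The same quantity gives the minimax value of the social regret and of every other monotone norm of the regret vector.*

The lower bound allows the algorithm to know the distributions and to pool data after every round. The matching protocol needs neither. To our knowledge, the statement is new even for one agent.

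**Mechanism.** We also show that the region does not depend on the agents' goodwill.

**Theorem 2 (Informal, see Thm. 6).** *Suppose no action set contains the zero arm or two collinear arms, and no direction is observable by only one agent. Then bounded penalties of mean zero make any algorithm an $\varepsilon$-Nash equilibrium, at an additive regret cost logarithmic in $T/\varepsilon$.*

Deviations here include arbitrary hidden play and arbitrary fabrication of rewards.

**Methods.** The main work is the lower bound. The usual argument perturbs the parameter in one direction, which can lose a factor $\sqrt d$ when action sets vary. We perturb in all directions at once, with a Gaussian prior whose precision matches the algorithm's expected design *under that same prior*. The algorithm may still concentrate its samples adaptively. To show that this helps little, we transfer an argument of Schramm & Steif (2010) from Boolean queries to linear measurements.

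**Examples.** Section 4 evaluates the region in two cases. In one, an agent gains nothing for free although everybody has all of her arms.

## 2. Setting & Preliminaries

**Communication setup.** There are $M$ agents and a principal. Messages pass only between an agent and the principal.

**Multi-agent linear bandit setting.** In each round $t\le T$, nature publicly draws action sets $(\mathcal X_{1,t},\dots,\mathcal X_{M,t})$ from a fixed joint law, independently of the past. Each set contains between $1$ and $K$ vectors of the unit ball of $\mathbb R^d$. Agent $a$'s set has law $D_a$, and $\mathbb E_a$ denotes expectation over $\mathcal X\sim D_a$. Dependence across agents is arbitrary, so fixed sets and common sets are both covered.

Playing $x$ gives reward $\langle x,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. The parameter lies in a known set $\Theta$ of vectors of norm at most $S$, where $S\ge1$. Fix $r\in(0,1]$ and write $\Theta^r=\{\theta+v:\theta\in\Theta,\ \|v\|\le r\}$.

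Let $x^*_\theta$ be the best arm of $\mathcal X$, with ties broken in a fixed order, and let $\Delta_\theta(x)=\langle x^*_\theta-x,\theta\rangle$. The vector $\mathrm{Reg}(\theta)$ has entries
$$\mathrm{Reg}_a(\theta)=\mathbb E_\theta\sum_{t\le T}\Delta_\theta(x_{a,t}).$$

An *algorithm* is any randomized rule that chooses all arms from the pooled history and the current sets. Play under any mechanism is an algorithm in this sense. A vector $R$ is *achievable* if some algorithm has $\mathrm{Reg}(\theta)\le R$ for all $\theta\in\Theta$.

A norm $N$ on $\mathbb R^M$ is *monotone* if $0\le v\le v'$ implies $N(v)\le N(v')$. For such a norm, put
$$\mathfrak R_N(\Theta)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}N(\mathrm{Reg}(\theta)).$$
The $\ell_1$ norm gives the social regret. The norm $N_R(v)=\max_a|v_a|/R_a$ tests a target vector $R$.

**Plans.** A *plan* $p$ assigns to each agent $a$ and each set $\mathcal X$ a distribution $p_a(\mathcal X)$ on $\mathcal X$. Its design is
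$$V(p)=\sum_a\mathbb E_a\,\mathbb E_{x\sim p_a(\mathcal X)}[xx^\top].$$
Fix a reference plan $p^0$, for instance uniform play, with $V(p^0)\succeq M\lambda I$ for some $\lambda>0$. Set
$$L=\lceil\log_2(4KdMST)\rceil,\qquad \nu=M+\frac{8dL}{r^2},\qquad n_0=\Big\lceil\frac{\nu}{M\lambda}\Big\rceil .$$
The number $n_0$ is the burn-in. It grows at most logarithmically with $T$.

**Definition 1 (Doubt and feasibility).** For a positive definite matrix $W$, the *doubt* on a set $\mathcal X$ is
$$w_\theta(\mathcal X,W)=\max_{x\in\mathcal X}\big\{\|x-x^*_\theta\|_{W^{-1}}-\Delta_\theta(x)\big\}.$$
It is the largest gap that $x^*_\theta$ has at any $\theta'$ with $\|\theta'-\theta\|_W\le1$. Agent $a$'s *charge* is
$$g_a(\theta,t,p)=t\,\mathbb E_a\Big[\mathbb E_{x\sim p_a(\mathcal X)}\Delta_\theta(x)+w_\theta\big(\mathcal X,\ \nu I+tV(p)\big)\Big].$$
The *complexity* of the instance is
$$\mathfrak C_N(\Theta)=\sup_{\theta\in\Theta}\ \max_{1\le t\le T}\ \inf_p\ N\big(g(\theta,t,p)\big).$$
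A vector $R$ is *feasible* if $\mathfrak C_{N_R}(\Theta)\le1$.

**Strategic agent.** An agent's arms and rewards are hidden. She may play any available arm and report anything. She evaluates strategies under her own prior on $\Theta$, which has a density and is known to the principal.

**Agent-principal contract.** The principal commits to a penalty $P_a$ that depends on the transcript of sets, recommendations and reports. Agent $a$ minimizes her expected regret plus penalty. She is *honest* if she plays as recommended and reports her true rewards. Honesty is an $\varepsilon$-Nash equilibrium if no unilateral deviation gains more than $\varepsilon$.

## 3. Algorithm and Protocol Sketch

Appendix D gives the full descriptions.

**Agent protocol.** In each phase the agent receives a plan, samples her arms from it, and reports the outcomes.

**Principal protocol.** Under PhPlan (**Ph**ased **Plan**ning), phases grow geometrically. The principal treats her current estimate as the truth and picks a plan of nearly minimal charge. She runs it and re-estimates by least squares. The plan may ask an agent to play an arm known to be bad for her, when this removes enough doubt for others.

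For strategic agents, AudPen (**Aud**it **Pen**alty) adds a short initial audit whose rewards are kept secret. Each agent's reports are scored against the other agents' audit rewards.

## 4. Examples

Here $\Theta$ is the unit ball and $r=1$. The calculations are in Appendix H.

**Free exploration.** Let agent $a$'s set be $\{x,-x\}$, with $x$ drawn from an arbitrary agent-specific law, and let $V=\sum_b\mathbb E_b[xx^\top]$. For $T\ge n_0$, feasibility means, up to constants,
$$R_a\gtrsim\sqrt T\ \mathbb E_a\|x\|_{V^{-1}}\qquad\text{for all }a.$$
There is no trade-off. Each agent's regret is set by how well the population covers her directions.

**Costly exploration.** Let agent 1 have arms $\{e_1,e_2\}$, and let the other $M-1\ge1$ agents have $\{e_1,e_2,e_3\}$. Give agent 1 the target $R_1$ and each other agent the target $R_2\in[n_0,T]$. Feasibility means, up to constants,
$$R_2\gtrsim\sqrt{T/M}\qquad\text{and}\qquad R_1\gtrsim\frac{T}{\sqrt{T+MR_2}}.$$
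If $M\le T$ and the others keep their optimal rate $\sqrt{T/M}$, agent 1 does no better than she would alone. She gains only once they accept a combined regret larger than $T$.

## 5. Conclusion

The benefit of collaboration is governed by a static design problem in which the parameter is known. Having to learn the parameter, communicating rarely, and facing strategic agents each cost little, under the conditions stated. Adversarial sequences of action sets remain open.

## References

Anonymous. Collaborative learning under strategic behavior: Mechanisms for eliciting feedback in principal-agent bandit games. Manuscript, 2024.

Baek, J. and Farias, V. Fair exploration via axiomatic bargaining. *NeurIPS*, 2021.

Barnea, I., Schlisselberg, O., and Mansour, Y. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

Chen, F., Foster, D., Han, Y., Qian, J., Rakhlin, A., and Xu, Y. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.

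Chu, W., Li, L., Reyzin, L., and Schapire, R. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

Fan, K. Minimax theorems. *PNAS*, 1953.

Foster, D., Golowich, N., and Han, Y. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Hao, B., Lattimore, T., and Szepesvári, C. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.

Huang, R., Wu, W., Yang, J., and Shen, C. Federated linear contextual bandits. *NeurIPS*, 2021.

Jacod, J. and Mémin, J. Sur un type de convergence intermédiaire entre la convergence en loi et la convergence en probabilité. *Séminaire de Probabilités XV*, 1981.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Lattimore, T. and Szepesvári, C. The end of optimism? *AISTATS*, 2017.

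Li, Y., Long, P., and Srinivasan, A. Improved bounds on the sample complexity of learning. *JCSS*, 2001.

Li, Z., Ratliff, L., Nassif, H., Jamieson, K., and Jain, L. Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*, 2022.

Makridis, E. and Charalambous, T. Cooperative bandit learning in directed networks with arm-access constraints. arXiv:2603.22881, 2026.

Rahman, D. But who will monitor the monitor? *American Economic Review*, 2012.

Schramm, O. and Steif, J. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 2010.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Wagenmaker, A., Katz-Samuels, J., and Jamieson, K. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

Wang, Y., Hu, J., Chen, X., and Wang, L. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020.

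Yang, L., Chen, Y.-Z., Hajiesmaili, M., Lui, J., and Towsley, D. Distributed bandits with heterogeneous agents. *INFOCOM*, 2022.

## A. Preliminaries

Inequalities between vectors hold coordinatewise, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes an absolute constant that may change between lines.

Doubt is nonincreasing in $W$, and it lies in $[0,2]$ when $W\succeq I$. The inner minimization in Definition 1 is convex. Indeed, for $u\ne0$, the function $\|u\|_{W^{-1}}^{-2}=\min\{v^\top Wv:\langle u,v\rangle=1\}$ is concave in $W$, so $\|u\|_{W^{-1}}$ is convex.

If $\xi$ is a centered Gaussian vector with covariance at most $I/\nu$, a union bound over its principal coordinates gives
$$\Pr(\|\xi\|>r)\le 2de^{-4L}\le T^{-2}.\tag{1}$$

## B. Technical Lemmas

We use the following published results.

**Lemma 1 (Hermite expansion; Janson, 1997).** *Every square-integrable function of $z\sim\mathcal N(0,I)$ is an orthogonal sum $\sum_{k\ge0}\psi_k$ of Hermite components, where $\psi_k$ is zero or a polynomial of degree $k$. If a polynomial has top-degree part $\langle G,z^{\otimes k}\rangle$ with $G$ symmetric, its $k$-th component has second moment $k!\|G\|^2$. For $\rho\in[0,1]$ and an independent $z'\sim\mathcal N(0,I)$,*
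$$\mathbb E_{z'}\,\psi_k\big(\rho z+\sqrt{1-\rho^2}\,z'\big)=\rho^k\psi_k(z).$$

**Lemma 2 (Tropp, 2012).** *Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1$, with $\mathbb EY\succeq\mu I$. Then $Y\succeq\mu I/2$ with probability at least $1-de^{-\mu/8}$.*

**Lemma 3 (Goldberg & Jerrum, 1995; Li et al., 2001).** *Consider a class of $[0,1]$-valued functions with $k$ real parameters. Suppose that, for each input and threshold $b$, the statement $f>b$ is a Boolean combination of at most $s$ inequalities of degree at most two in the parameters. Let $\hat{\mathbb E}$ be the average over $t$ independent inputs. With probability at least $1-\gamma$, every $f$ in the class satisfies*
$$t\hat{\mathbb E}f\le2t\,\mathbb Ef+q\qquad\text{and}\qquad t\,\mathbb Ef\le2t\hat{\mathbb E}f+q,$$
*where $q=C\big(k\log(2s)\log(2t)+\log(1/\gamma)\big)$.*

**Lemma 4 (Jacod & Mémin, 1981; Fan, 1953).** *(a) Let $\Omega$ be Polish and $O$ compact metric. The probability measures on $\Omega\times O$ with a fixed first marginal form a compact set in the stable topology. In this topology, the integral of $F(\omega,o)$ is continuous whenever $F$ is measurable in $\omega$, continuous in $o$, and dominated by an integrable function of $\omega$.*

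*(b) Let $F$ be affine in each argument on a product of convex sets $X\times Y$, with $X$ compact Hausdorff and each $F(\cdot,y)$ continuous. Then $\inf_y\sup_xF=\sup_x\inf_yF$.*

## C. Related Work

**Stochastic linear bandits.** The worst case over $K$-armed action sets is $\sqrt{dT}$ up to logarithms (Chu et al., 2011). Lattimore & Szepesvári (2017) and Hao et al. (2020) find the optimal regret at a fixed parameter as $T\to\infty$, through an allocation program. Wagenmaker et al. (2021) solve such design problems in phases and obtain finite-time upper bounds. PhPlan follows their template. What is new is a charge for which a matching finite-time lower bound holds, for all distributions and all agents at once.

The decision-estimation coefficient (Foster et al., 2023; Chen et al., 2024) is the closest general theory. Its upper and lower bounds are separated by a measure of the size of the model or policy class. That measure is logarithmic in $K$ for one fixed action set, but polynomial in $d$ for linear contextual problems. A similar factor appears in the best-policy identification bounds of Li et al. (2022).

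That coefficient tests a policy against one alternative parameter, whereas our doubt chooses a separate alternative for each action set. The difference matters. Take $M=1$ and $x$ uniform on $\{e_1,\dots,e_d\}$ in our first example. A single alternative certifies regret of order $\sqrt T$, while the true order is $\sqrt{dT}$.

**Multi-agent settings.** Wang et al. (2020) and Huang et al. (2021) bound total regret in the worst case over action sets. Yang et al. (2022) and Makridis & Charalambous (2026) study agents with access to different subsets of unstructured arms. Baek & Farias (2021) study how to divide asymptotic logarithmic regret fairly among groups. These works do not determine the worst-case regret region of a given linear instance.

**Strategic agents.** Anonymous (2024) scores each agent against her peers, an idea that we keep. Their analysis treats a misreport as a fixed shift of the estimate. Barnea et al. (2026) sustain collaboration without money when arms and rewards are verifiable. Our Theorem 6 uses Rahman's (2012) principle that transfers can deter all detectable deviations. Our addition is a proof that every deviation in the bandit game is detectable after a successful audit.

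## D. Complete Description of Our Mechanism and Algorithm

### D.1. Agent Protocol

Given a plan $p$, agent $a$ draws each arm independently from $p_a(\mathcal X_{a,t})$. She sends her arms and rewards at the end of the phase. Under AudPen, the principal draws and recommends the arm, and the agent reports her reward after every round.

### D.2. Principal Protocol

**Algorithm 1: PhPlan.** Set $H=4096L$ and choose any $\phi_0\in\Theta$. For $\ell=0,1,\dots$, until round $T$:

1. Set $t_\ell=2^\ell$. Choose a plan $p^{(\ell)}$ that minimizes $N(g(\phi_\ell,t_\ell,p))$ to within $N(\mathbf 1)$.
2. Run $p^0$ for $Hn_0$ rounds and $p^{(\ell)}$ for $Ht_\ell$ rounds.
3. Let $\phi_{\ell+1}$ be the least-squares estimate from this phase. If it is undefined or lies outside $\Theta^r$, set $\phi_{\ell+1}=\phi_\ell$.

There are at most $L$ phases, and $t_\ell\le T$ in each phase that starts. When the $D_a$ have finite support, step 1 is a finite convex program. Section F.2 gives a version that does not know the $D_a$.

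**Algorithm 2: AudPen.** The input is any algorithm and an audit length $n_1$.

1. For $n_1$ rounds, recommend uniformly random arms. Keep the reports secret and do not pass them to the algorithm.
2. In the remaining rounds, recommend what the algorithm chooses. Before passing it a report, clip the report to $[-Y,Y]$ and add independent $\mathcal N(0,\varsigma^2)$ noise.
3. Charge the penalties $P_a$.

The constants $Y,\varsigma$ and the penalties are chosen in Section F.4.

## E. Results and Discussion

The first three theorems hold for every monotone norm $N$ and every law of the action sets as in Section 2.

**Theorem 3 (Lower bound).**
$$\mathfrak C_N(\Theta)\le CL^8\big(\mathfrak R_N(\Theta^r)+S\,N(\mathbf 1)\big).$$

*Proof Sketch.* We choose a Gaussian prior around $\theta$ under which the algorithm's expected design is a small multiple of the prior precision. Its arms then do nearly as well against an independent draw from the prior as against the true parameter. This decoupled regret bounds the charge of its average play. □

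**Theorem 4 (Upper bound).** *PhPlan uses at most $L$ communication events. For every $\theta\in\Theta$ it satisfies*
$$N(\mathrm{Reg}(\theta))\le CL^2\big(\mathfrak C_N(\Theta^r)+Sn_0\,N(\mathbf 1)\big).$$
*A variant that is given $p^0$ and $\lambda$, but not the $D_a$, satisfies the same bound with $n_0+d^2L^2/\lambda$ in place of $n_0$.*

*Proof Sketch.* In each phase, the error in the estimated gaps falls to a quarter of the old error plus a quarter of the doubt. This outpaces the doubling of the phases. □

**Theorem 5 (Regret region).** *Suppose $\Theta$ is convex and contains the ball of radius $r$ about the origin. Then*
$$\frac{\mathfrak C_N(\Theta)}{CL^8}-S\,N(\mathbf 1)\ \le\ \mathfrak R_N(\Theta)\ \le\ CL^2\big(\mathfrak C_N(\Theta)+Sn_0N(\mathbf 1)\big).$$
*In particular, let $R\ge Sn_0\mathbf 1$. If $R$ is feasible, then $CL^2R$ is achievable. If $R$ is achievable, then $CL^8R$ is feasible.*

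Theorem 5 covers the unit ball and the cube $\|\theta\|_\infty\le1$ used by Anonymous (2024). Theorems 3 and 4 apply to any $\Theta$, so they also give local results near a given parameter.

For incentives we need two conditions.

- **(G1)** Almost surely, no action set contains the zero vector or two collinear vectors.
- **(G2)** There is $\lambda_->0$ such that, under uniform play, $\sum_{b\ne a}\mathbb E_b[xx^\top]\succeq M\lambda_-I$ for every $a$.

**Theorem 6 (Enforcement).** *Assume (G1) and (G2). Let $\varepsilon\in(0,1)$ and $n_1=\lceil8\lambda_-^{-1}\ln(4dST/\varepsilon)\rceil\le T$. For every algorithm there are bounded penalties, of mean zero under honest play, such that honesty is an $\varepsilon$-Nash equilibrium of AudPen. At every $\theta\in\Theta$, each agent's regret exceeds her regret under the algorithm by at most $2Sn_1+1$.*

*Proof Sketch.* By duality, only deviations that leave the law of the transcript unchanged matter. The secret audit forces such a deviation to imitate honesty at every parameter. By (G1), only the recommended arm allows this. □

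Enforcing every algorithm requires some such conditions. An agent offered $\{x,-x\}$ can switch arms and negate her report. An agent without peers can simulate her whole transcript from her prior.

## F. Missing Proofs from Section E

### F.1. Proof of Theorem 3

We first prove two lemmas. Let $z\sim\mathcal N(0,I)$. Call a $\sigma$-field $\mathcal F$ *$\delta$-revealing* if, given $\mathcal F$, the vector $z$ is Gaussian with a covariance $A\preceq I$, and $\mathbb E[I-A]\preceq\delta I$. The matrix $A$ is random, so some directions may be revealed almost completely.

**Lemma 5 (Revealment).** *Let $\mathcal F$ be $\delta$-revealing, and let $z'\sim\mathcal N(0,I)$ be independent of $(z,\mathcal F)$. Let $\sigma>0$ satisfy $\delta(1+\sigma^2)\le\sigma^4/4$. Let $U$ be a bounded $\mathcal F$-measurable vector and $U'$ a bounded vector-valued function of $z+\sigma z'$. If $\tilde U$ is a copy of $U$ independent of everything else, then*
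$$\mathbb E\|\tilde U-U'\|\le2\,\mathbb E\|U-U'\|.$$

*Proof.* The first step adapts the argument of Schramm & Steif (2010). Let $\psi_k$, with $k\ge1$, be a Hermite component with top tensor $G$. Given $\mathcal F$, write $z=m+A^{1/2}\zeta$ with $\zeta$ standard Gaussian. As a polynomial in $\zeta$, $\psi_k$ has degree-$k$ tensor $(A^{1/2})^{\otimes k}G$. Lemma 1 gives
$$\mathrm{Var}(\psi_k\mid\mathcal F)\ge k!\,\langle G,A^{\otimes k}G\rangle .$$

Diagonalizing $A$ and using $\prod_j\alpha_j\ge1-\sum_j(1-\alpha_j)$ for $\alpha_j\in[0,1]$, we get
$$A^{\otimes k}\succeq I-\sum_{j=1}^k I^{\otimes(j-1)}\otimes(I-A)\otimes I^{\otimes(k-j)} .$$
The right side is affine in $A$, so $\mathbb E[A^{\otimes k}]\succeq(1-k\delta)I$. By the law of total variance,
$$\|\mathbb E[\psi_k\mid\mathcal F]\|_2^2\le k\delta\,\|\psi_k\|_2^2 .$$

Put $\rho=(1+\sigma^2)^{-1/2}$, so that $\rho(z+\sigma z')$ is standard Gaussian. Let $Y=\psi(\rho(z+\sigma z'))$ be square-integrable. Lemma 1, the triangle inequality and Cauchy–Schwarz give
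$$\|\mathbb E[Y\mid\mathcal F]-\mathbb EY\|_2\le\sum_{k\ge1}\rho^k\sqrt{k\delta}\,\|\psi_k\|_2\le\sqrt{\frac{\delta(1+\sigma^2)}{\sigma^4}\mathrm{Var}\,Y}\le\tfrac12\sqrt{\mathrm{Var}\,Y}.$$
So every square-integrable $\mathcal F$-measurable $X$ has $2\,\mathrm{Cov}(X,Y)\le\frac12(\mathrm{Var}X+\mathrm{Var}\,Y)$. For an independent copy $\tilde X$, this yields
$$\mathbb E(\tilde X-Y)^2\le2\,\mathbb E(X-Y)^2 .$$

Apply this to $X=1\{\langle v,U\rangle>b\}$ and $Y=1\{\langle v,U'\rangle>b\}$. Integrating over $b\in\mathbb R$ gives $\mathbb E|\langle v,\tilde U-U'\rangle|\le2\,\mathbb E|\langle v,U-U'\rangle|$. Averaging over $v\sim\mathcal N(0,I)$ finishes the proof. □

**Lemma 6 (Decoupling).** *Let $\ell_1,\ell_2,\dots$ be at most $K$ affine functions with gradients $u_j$, where $\|u_i-u_j\|\le2$ for all $i,j$. Put $f=\max_j\ell_j$. Let $\mathcal F$ be $\delta$-revealing with $\delta=(9L)^{-6}$, and let $J$ be an $\mathcal F$-measurable index. If $\tilde z\sim\mathcal N(0,I)$ is independent of $J$, then*
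$$\mathbb E[f(\tilde z)-\ell_J(\tilde z)]\le433L^2\,\mathbb E[f(z)-\ell_J(z)]+12\sqrt L\,2^{-L}.$$

*Proof.* Write $\mathcal E=\mathbb E[f(z)-\ell_J(z)]$. The left side equals $\mathcal E+\mathbb E\langle u_J,z\rangle$, so we must bound $\mathbb E\langle u_J,z\rangle$.

Put $\beta=\sqrt{6L}$. For a standard Gaussian $\zeta$ and random indices $I,I'$ with arbitrary dependence on $\zeta$,
$$\mathbb E\langle u_I-u_{I'},\zeta\rangle\le\beta\,\mathbb E\|u_I-u_{I'}\|+e^{-L}.\tag{2}$$
This holds because
$$\sum_{i,j}\mathbb E\big(\langle u_i-u_j,\zeta\rangle-\beta\|u_i-u_j\|\big)_+\le K^2e^{-\beta^2/2}\le e^{-L}.$$

Let $\eta=1/(6L\beta)$. Let $z',z''$ be fresh standard Gaussians, and let $\tilde J$ be a fresh copy of $J$. For $1\le k\le L$, define
$$y_k=z+\sqrt k\,\eta z',\qquad I_k=\arg\max_j\ell_j(y_k),\qquad m_k=\mathbb E\|u_{I_k}-u_{\tilde J}\|\le2 .$$
Fix $k<L$. We bound $m_k$ in terms of $m_{k+1}$ in three steps.

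First, $k\eta^2\le1$ and $\delta\le\eta^4/8$. So Lemma 5 applies with $\sigma^2=k\eta^2$ and gives
$$m_k\le2\,\mathbb E\|u_{I_k}-u_J\|.\tag{3}$$

Second, $f-\ell_J\ge\max\{0,\ell_{I_k}-\ell_J\}$, and $\ell_{I_k}(y_k)\ge\ell_J(y_k)$. Hence
$$(f-\ell_J)(y_k+\eta z'')\ge\eta\,\langle u_{I_k}-u_J,z''\rangle_+ .$$
Let $s=\sqrt{1+(k+1)\eta^2}$ and $\zeta=y_{k+1}/s$, a standard Gaussian. Since $z'$ and $z''$ are centered and independent of $J$, taking expectations gives
$$\frac{\eta}{\sqrt{2\pi}}\,\mathbb E\|u_{I_k}-u_J\|\le\mathcal E+\mathbb E[f(s\zeta)-f(\zeta)].\tag{4}$$

Third, $f(s\zeta)-f(\zeta)\le(s-1)\langle u_{I_{k+1}},\zeta\rangle$, because $I_{k+1}$ is the maximizer at $s\zeta$. Also $\mathbb E\langle u_{\tilde J},\zeta\rangle=0$. By (2),
$$\mathbb E[f(s\zeta)-f(\zeta)]\le\frac{L\eta^2}{2}\big(\beta m_{k+1}+e^{-L}\big).\tag{5}$$

Combining (3)–(5) with $2\sqrt{2\pi}\le6$ gives
$$m_k\le\frac{6\mathcal E}{\eta}+\frac{m_{k+1}}2+\frac{e^{-L}}{2\beta}.$$
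Iterating from $k=1$ to $L-1$,
$$m_1\le\frac{12\,\mathcal E}{\eta}+\frac{e^{-L}}{\beta}+4\cdot2^{-L}.$$

Finally, let $\tilde I$ be a fresh copy of $I_1$. The pair $(J,\tilde I)$ has the law of $(\tilde J,I_1)$, so (2) gives
$$\mathbb E\langle u_J,z\rangle=\mathbb E\langle u_J-u_{\tilde I},z\rangle\le\beta m_1+e^{-L}\le432L^2\mathcal E+12\sqrt L\,2^{-L}.\qquad\square$$

*Proof of Theorem.* Fix an algorithm, a point $\theta_0\in\Theta$ and $t\le T$. We construct a plan $p$ with small charge $g(\theta_0,t,p)$. Let $\delta=(9L)^{-6}$ and $n=\lfloor\delta t\rfloor$. If $n=0$, every plan has $g_a\le4St\le4S/\delta$, which suffices. So assume $n\ge1$, and note that $t/n\le2/\delta$.

*Choosing the prior.* Let $\mathcal V$ be the compact convex set of positive semidefinite matrices with trace at most $M$. For $V\in\mathcal V$, draw $\theta\sim\mathcal N(\theta_0,(\nu I+tV)^{-1})$, run the algorithm, and define
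$$\Psi(V)=\frac1n\,\mathbb E\sum_{s\le n}\sum_a x_{a,s}x_{a,s}^\top\in\mathcal V .$$
The prior is continuous in $V$ in total variation, and the sum is bounded. So $\Psi$ is continuous, and Brouwer's theorem gives a fixed point $V=\Psi(V)$.

Use this prior from now on, and put $W=\nu I+tV$. Let $p_a(\mathcal X)$ be the conditional law of $x_{a,s}$ given $\mathcal X_{a,s}=\mathcal X$, averaged over $s\le n$. Then $V(p)=V$.

*Applying Lemma 6.* Put $z=W^{1/2}(\theta-\theta_0)$. Fix $a$ and $s\le n$, and condition on $\mathcal X_{a,s}=\mathcal X$. This does not change the joint law of $z$ and the earlier history.

Let $\mathcal F$ be generated by that history, the sets of round $s$, and the algorithm's random seed. Let $\hat V$ be the realized design before round $s$, and put $B=W^{-1/2}\hat VW^{-1/2}$. Given $\mathcal F$, the vector $z$ is Gaussian with covariance $A=(I+B)^{-1}$. We have $I-A\preceq B$ and $\mathbb E\hat V\preceq nV\preceq\delta W$. So $\mathcal F$ is $\delta$-revealing.

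For $x\in\mathcal X$, define
$$u_x=W^{-1/2}(x-x^*_{\theta_0}),\qquad \ell_x(z)=\langle x-x^*_{\theta_0},\theta\rangle=\langle u_x,z\rangle-\Delta_{\theta_0}(x).$$
Then $\|u_x-u_{x'}\|\le2$, $f\ge0$, and $f(z)-\ell_x(z)=\Delta_\theta(x)$. With $J=x_{a,s}$, the left side of Lemma 6 is $\mathbb Ef(z)+\mathbb E\Delta_{\theta_0}(x_{a,s})$.

Let $x$ attain the maximum in $w_{\theta_0}(\mathcal X,W)$. With probability at least $1/7$ we have $\langle u_x,z\rangle\ge\|u_x\|$, and then $f(z)\ge w_{\theta_0}(\mathcal X,W)$. So, conditionally on $\mathcal X$,
$$\tfrac17w_{\theta_0}(\mathcal X,W)+\mathbb E\Delta_{\theta_0}(x_{a,s})\le433L^2\,\mathbb E\Delta_\theta(x_{a,s})+12\sqrt L\,2^{-L}.$$

*Summing up.* Average over $\mathcal X\sim D_a$ and $s\le n$, and multiply by $7t$. The same plan and prior serve all agents, so
$$g(\theta_0,t,p)\le CL^8\,\mathbb E\,\mathrm{Reg}(\theta)+C\sqrt L\,\mathbf 1 .$$
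We have $\mathrm{Reg}_a(\theta)\le2T\|\theta\|$ and $\mathbb E\|\theta\|^2\le S^2+1$. By (1) and Cauchy–Schwarz, parameters outside $\Theta^r$ contribute at most $3S$ to each entry of $\mathbb E\,\mathrm{Reg}(\theta)$. Since $N$ is monotone and convex,
$$N(g(\theta_0,t,p))\le CL^8\Big(\sup_{\theta\in\Theta^r}N(\mathrm{Reg}(\theta))+S\,N(\mathbf 1)\Big).$$
Take the supremum over $\theta_0$ and $t$, and the infimum over algorithms. □

### F.2. Proof of Theorem 4

Fix the true parameter $\theta\in\Theta$. Measure the error of an estimate $\phi\in\Theta^r$ on a set $\mathcal X$ by
$$e(\mathcal X,\phi)=\max_{x\in\mathcal X}\max\big\{\Delta_\theta(x)-2\Delta_\phi(x),\ \Delta_\phi(x)-2\Delta_\theta(x)\big\}\in[0,4S].$$

**Lemma 7 (Contraction).** *Suppose $|\langle x-x^*_\phi,\phi'-\theta\rangle|\le\frac1{16}\|x-x^*_\phi\|_{W^{-1}}$ for all $x\in\mathcal X$. Then*
$$e(\mathcal X,\phi')\le\tfrac14\big(e(\mathcal X,\phi)+w_\phi(\mathcal X,W)\big).$$

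*Proof.* Let $b=e(\mathcal X,\phi)+w_\phi(\mathcal X,W)$. By the definitions,
$$\|x-x^*_\phi\|_{W^{-1}}\le\Delta_\phi(x)+w_\phi(\mathcal X,W)\le2\Delta_\theta(x)+b .$$
Applying the hypothesis to $x$ and to $x^*_\theta$ gives
$$\big|\langle x^*_\theta-x,\phi'\rangle-\Delta_\theta(x)\big|\le\tfrac18(\Delta_\theta(x)+b).$$
In particular $0\le\Delta_{\phi'}(x^*_\theta)\le b/8$. Since $\Delta_{\phi'}(x)=\Delta_{\phi'}(x^*_\theta)+\langle x^*_\theta-x,\phi'\rangle$, we obtain
$$\tfrac78\Delta_\theta(x)-\tfrac b8\le\Delta_{\phi'}(x)\le\tfrac98\Delta_\theta(x)+\tfrac b4 .$$
Both terms in $e(\mathcal X,\phi')$ are therefore at most $b/4$. □

*Proof of Theorem.* Put $W_\ell=\nu I+t_\ell V(p^{(\ell)})$ and $\Gamma=\mathfrak C_N(\Theta^r)+N(\mathbf 1)$. Define the vectors
$$G_\ell=\mathbb E\,g(\phi_\ell,t_\ell,p^{(\ell)}),\qquad E_\ell=\big(t_\ell\,\mathbb E\,\mathbb E_a\,e(\mathcal X,\phi_\ell)\big)_{a\le M}.$$
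Since $\phi_\ell\in\Theta^r$, we have $N(G_\ell)\le\Gamma$.

*One phase.* Consider a completed phase and condition on the history before it. Its rounds are independent, and its expected design is at least $HW_\ell$. Each round contributes a matrix at most $MI\preceq W_\ell$. Apply Lemma 2 after conjugating by $W_\ell^{-1/2}$. The realized design is at least $HW_\ell/2$, except with probability at most $T^{-2}$.

Given such a design, the least-squares error is a centered Gaussian with covariance at most $2W_\ell^{-1}/H$. By (1), the estimate lies in $\Theta^r$ except with probability at most $T^{-2}$. For any fixed $\mathcal X$, the hypothesis of Lemma 7 fails with probability at most $2Ke^{-H/1024}\le T^{-2}$.

Using $e\le4S$ on these three failure events, and $t_{\ell+1}=2t_\ell\le2T$, we get
$$E_{\ell+1}\le\tfrac12(E_\ell+G_\ell)+24S\,\mathbf 1 .$$

*All phases.* Since $E_0\le4S\mathbf 1$, induction gives $N(E_\ell)\le\Gamma+48S\,N(\mathbf 1)$. Since $\Delta_\theta\le2\Delta_{\phi_\ell}+e(\mathcal X,\phi_\ell)$, the regret vector of phase $\ell$ is at most
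$$2SHn_0\mathbf 1+H(2G_\ell+E_\ell).$$
Summing over at most $L$ phases proves the first claim.

*Unknown distributions.* The argument above used three properties of a phase:

1. $W_\ell\succeq\nu I$ is fixed before the phase starts.
2. The expected design is at least $HW_\ell$.
3. The charge, with the doubt evaluated at $W_\ell$, has small norm.

We now obtain these from samples. Let $\Pi$ consist of the rules that choose $\arg\max_{x\in\mathcal X}\{x^\top Qx+\langle c,x\rangle\}$, for a matrix $Q$ and a vector $c$, with fixed tie-breaking. Every linear functional of an agent's moments $(\mathbb Exx^\top,\mathbb Ex)$ is maximized by a rule in $\Pi$. By separation, her moments under any plan are limits of moments of finite mixtures of $\Pi$. The charge is continuous in these moments. So restricting each agent to such mixtures does not change the infimum in Definition 1.

In phase $0$, use $p^0$ and $W_0=\nu I$, which has charge $O(S)\mathbf 1$. In phase $\ell\ge1$, write $t=t_\ell$, and let hats denote averages over each agent's first $t$ action sets. Apply Lemma 3 to the following functions of $\mathcal X$:
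$$\Delta_\phi(\pi(\mathcal X))/(4S),\qquad\langle v,\pi(\mathcal X)\rangle^2,\qquad w_\phi(\mathcal X,W)/2 .$$
Here $\pi\in\Pi$, $\phi\in\Theta^r$, $\|v\|=1$ and $W\succeq I$. In the $O(d^2)$ parameters $(Q,c,\phi,v,W^{-1})$, each threshold statement involves $O(K^2)$ inequalities of degree at most two. So, except with probability $T^{-2}$, the conclusion of Lemma 3 holds for all agents with $q=Cd^2L^2$. It extends to mixtures by linearity.

On this event, the matrix $\hat W(p)=(\nu+Mq)I+2t\hat V(p)$ satisfies
$$\nu I+tV(p)\preceq\hat W(p)\preceq(\nu+3Mq)I+4tV(p).\tag{6}$$
Choose $p^{(\ell)}$ among the mixtures to minimize, within $N(\mathbf 1)$, the norm of the empirical charge with doubt evaluated at $\hat W(p)$. Set $W_\ell=\hat W(p^{(\ell)})$, which gives property 1.

By the left side of (6) and Lemma 3, the empirical charge of any mixture $p$ is at most $2g(\phi_\ell,t,p)+CSq\mathbf 1$. By Lemma 3 again, the true charge of $p^{(\ell)}$ at $W_\ell$ has norm at most $4\Gamma+CSq\,N(\mathbf 1)$. This is property 3.

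Run $p^0$ for $H\lceil(\nu+3Mq)/(M\lambda)\rceil$ rounds and $p^{(\ell)}$ for $4Ht$ rounds. The right side of (6) gives property 2. The new failure event adds $O(S)\mathbf 1$ to $G_\ell$ and to the recursion. Since $\lambda\le1$, the second claim follows. □

### F.3. Proof of Theorem 5

The assumption gives $\Theta^r\subseteq2\Theta$.

Replacing $\theta$ by $2\theta$ doubles the gaps and does not increase the doubt. So $\mathfrak C_N(2\Theta)\le2\,\mathfrak C_N(\Theta)$.

Given a reward $y$ at parameter $2\theta$, the variable $y/2+\mathcal N(0,3/4)$ has the law of a reward at $\theta$. Feeding it to an algorithm for $\Theta$ shows $\mathfrak R_N(2\Theta)\le2\,\mathfrak R_N(\Theta)$.

Theorems 3 and 4 now give the two-sided bound. For the last claims, apply them with $N=N_R$, for which $Sn_0N(\mathbf 1)\le1$. □

### F.4. Proof of Theorem 6

*Regret.* Choose $Y$ large and $\varsigma>0$ small, so that clipping and adding noise moves $\mathcal N(\mu,1)$ by at most $1/(2SMT^2)$ in total variation for all $|\mu|\le S$. A coupling then shows that this changes each regret by at most $1$. The audit adds at most $2Sn_1$.

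*Strategies.* Fix an agent $a$ with prior $\pi$, and let the others be honest. Let $\omega_0$ be the sets and recommendations of the audit. Let $X$ be the matrix whose rows are the other agents' audit arms, and let $Z$ be their audit reports. By (G2) and Lemma 2, $X$ is injective except with probability at most $de^{-n_1\lambda_-/8}\le\varepsilon/(4ST)$.

We enlarge the agent's set of deviations. She sees $\omega_0$ in advance. In each round she sees all current sets and recommendations, and the whole earlier transcript except $Z$. She may report values in $[-\infty,\infty]$.

Introduce a reference law under which recommendations are uniform and all true rewards are independent $\mathcal N(0,1)$. Let $\omega$ collect the sets, recommendations and true rewards. Let $o$ collect her arms (as indices) and her reports, so that $o$ lies in a compact metric space.

A strategy $\sigma$ is a joint law of $(\omega,o)$, with the reference law as first marginal, in which no output anticipates unseen variables. That is, after each of her moves,
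$$\mathbb E\Big[\varphi(\text{outputs so far})\,\big(\chi(\omega)-\mathbb E[\chi\mid\text{the part of }\omega\text{ seen so far}]\big)\Big]=0$$
for all continuous $\varphi$ and bounded measurable $\chi$. These constraints are linear and closed. By Lemma 4(a), the strategies form a compact convex set.

The actual law at $\theta$ is obtained by multiplying by a density $\Lambda_\theta(\omega,o)$. It is the product of the Gaussian likelihood ratios of the rewards and the likelihood ratio of the recommendations. It is continuous in $o$, because reports are clipped and smoothed before use. For $\theta\in\Theta$ it is at most $K^{MT}\exp(S\sum|y|)$, where the sum runs over all true rewards, and this bound is integrable.

Hence her expected regret $\mathcal R(\sigma)$ is affine and continuous in $\sigma$. So is $\mathbb E_\sigma P$, for every bounded function $P$ of the transcript that is continuous in her reports.

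**Lemma 8 (Detection).** *Suppose that, under the prior $\pi$, the strategy $\sigma$ gives the transcript the same law as honesty. Then $\sigma$ is almost surely honest on the event that $X$ is injective.*

*Proof.* Condition on $\omega_0$ with $X$ injective. Let $B$ range over a countable algebra that generates the events of the transcript outside $Z$. On $B$, the vector $Z$ has law
$$\int\mathcal N(X\theta,I)\ \Pr\nolimits^\sigma_\theta(B)\,\pi(d\theta),$$
because neither the agent nor the algorithm uses $Z$.

Gaussian convolution is injective on finite signed measures. So $\Pr^\sigma_\theta(B)$ equals its honest value for $\pi$-almost every $\theta$, and hence on a set of positive Lebesgue measure. By the form of $\Lambda_\theta$, both probabilities are real-analytic in $\theta$. They therefore agree on all of $\mathbb R^d$.

We now induct on the round. Suppose she has been honest so far. Then her private history is determined by the transcript she has seen. Condition on that transcript, and let $x_0$ be the recommended arm.

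Suppose she plays $x$ with probability $q_x$. After reward $y$, suppose she reports a value above $b$ with probability $\kappa_{x,b}(y)$. Put $F_{x,b}(\mu)=\mathbb E\,\kappa_{x,b}(\mu+\xi)\in[0,1]$, where $\xi\sim\mathcal N(0,1)$. Let $\Phi$ be the standard normal distribution function. Equality of laws gives
$$\sum_xq_xF_{x,b}(\langle x,\theta\rangle)=\Phi(\langle x_0,\theta\rangle-b).\tag{7}$$
The laws of the history at different parameters have the same null sets. So, at almost every history, (7) holds for all rational $b$ and $\theta$, and by continuity for all $\theta$.

By (G1), there is a vector $v\perp x_0$ with $\langle v,x\rangle\ne0$ for every other available arm $x$. Subtract (7) at $\theta'+\tau v$ from (7) at $\theta+\tau v$. Average over $\tau\in[-h,h]$ and let $h\to\infty$. For $x\ne x_0$, we are averaging the difference of two translates of a bounded function, so that term vanishes. Since $x_0\ne0$, what remains is
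$$q_{x_0}\big(F_{x_0,b}(\mu)-F_{x_0,b}(\mu')\big)=\Phi(\mu-b)-\Phi(\mu'-b)\qquad\text{for all }\mu,\mu'\in\mathbb R .$$
Letting $\mu\to\infty$ and $\mu'\to-\infty$ forces $q_{x_0}=1$. Then (7) and injectivity of Gaussian convolution on bounded functions give $\kappa_{x_0,b}(y)=1\{y>b\}$ for almost every $y$. So she plays $x_0$ and reports her true reward. □

*Proof of Theorem.* Write $\sigma_0$ for honesty, and let $P$ range over the bounded functions described above. By Lemma 4(b),
$$\inf_P\sup_\sigma\big[\mathcal R(\sigma_0)-\mathcal R(\sigma)+\mathbb E_{\sigma_0}P-\mathbb E_\sigma P\big]=\sup_\sigma\inf_P\big[\mathcal R(\sigma_0)-\mathcal R(\sigma)+\mathbb E_{\sigma_0}P-\mathbb E_\sigma P\big].$$
The inner infimum on the right is $-\infty$ unless $\sigma$ gives the transcript its honest law. In that case, Lemma 8 bounds it by $2ST\cdot\varepsilon/(4ST)=\varepsilon/2$.

So some bounded $P$ limits the gain of every deviation to $\varepsilon$. Set $P_a=P-\mathbb E_{\sigma_0}P$, and do the same for each agent. □

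## G. Limitations

The action sets are drawn independently over time, and we do not characterize adversarial sequences. The factors are polynomial in $\log K$, so the bounds are not tight for exponentially large sets. We have not optimized the powers of $L$. The burn-in grows like $1/\lambda$, and the region below it is not determined.

The penalties of Theorem 6 depend on the priors and come from an existence argument, so we have no bound on their size. That mechanism needs a report in every round. Its equilibrium is approximate and need not be unique.

## H. Additional Details for the Examples

**Free exploration.** Every plan has design $V$, so playing the best arm minimizes all charges at once. The doubt is at most $2\|x\|_{(\nu I+tV)^{-1}}$, with equality at $\theta=0$. The charge there increases with $t$. So $R$ is feasible exactly when
$$R_a\ge2T\,\mathbb E_a\|x\|_{(\nu I+TV)^{-1}}\qquad\text{for all }a.$$
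For $T\ge n_0$ we have $\nu I\preceq TV$, which gives the stated form.

**Costly exploration.** All designs are diagonal, and $\nu\le Mn_0\le MR_2$.

For necessity, take $t=T$ and write $W=\nu I+TV(p)$. At $\theta=0$, every doubt is at least $W_{11}^{-1/2}\ge(2MT)^{-1/2}$, so $R_2\gtrsim\sqrt{T/M}$. At $\theta=e_3$, each pull of $e_1$ costs any other agent $1$, so $W_{11}\lesssim T+MR_2$. Agent 1's arms are tied, so her charge is at least $TW_{11}^{-1/2}$.

For sufficiency, consider $k$ agents with the same arms. Let each play every arm $x\ne x^*_\theta$ with probability $\min\{1/3,\ 4/(kt\Delta_\theta(x)^2)\}$, and $x^*_\theta$ otherwise. The expected gap and the doubt are both $O(1/\sqrt{kt})$. The bound on the doubt still holds if the rule is used only half the time.

Let the other $M-1$ agents mix this rule with uniform play, giving uniform play weight $\frac12\min\{1,R_2/t\}$. Their charge is $O(\sqrt{T/M}+R_2)$. Agent 1 can use the rule with $k=1$, for charge $O(\sqrt T)$. She can instead play her best arm, for charge
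$$O\big(t/\sqrt{M\min\{t,R_2\}}\big)=O\big(T/\sqrt{MR_2}\big).$$
The better of these two choices gives the stated bound.
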